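# A characterization of the Hessian matrices of nonsmooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex function on $\mathbb R^N$ has a Hessian matrix almost everywhere, and bundle–Newton methods can use this matrix as data. The matrix fields that arise in this way are characterized. The symmetry of third derivatives is replaced by a one-sided asymptotic condition, and the function is constructed from maxima of nearly quadratic models. For $N\ge2$ it follows that a positive semidefinite field is such a Hessian if it is continuous, or locally of class $W^{1,p}$ with $p>N-1$, or, in the plane, locally of bounded variation. The exponent $N-1$ is shown to be sharp for $N\ge3$. For every $N\ge2$, measurable fields uniformly close to the identity are given that are not the Hessian of any difference of convex functions.

*Keywords:* Nondifferentiable convex functions; Quadratic approximation; Alexandrov's theorem; Prescribed derivatives; Bundle–Newton method

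## 1. Introduction

This paper determines which maps $y\mapsto G(y)$ can be, almost everywhere, the Hessian matrix of a convex function $f:\mathbb R^N\to\mathbb R$. The question comes from the bundle–Newton method of Lukšan and Vlček (1998). At a trial point $y_j$ that method receives $f(y_j)$, a subgradient $g_j$ and a symmetric matrix $G_j=G(y_j)$. It works with the model

$$f_k^\square=\max_{j\in J_k}f_j^\#,\qquad f_j^\#(x)=f(y_j)+g_j^T(x-y_j)+\tfrac12\varrho_j(x-y_j)^TG_j(x-y_j),\tag{1}$$

where $\varrho_j\in[0,1]$ are damping parameters. Its global convergence theory admits arbitrary substitutes $G_j$, while its superlinear theory needs the Hessian of a $C^2$ function. Between these lies the case to which the authors point for convex $f$. By the theorem of Alexandrov (1939), for almost every $x$ there is a symmetric matrix $G_f(x)$ with

$$f(x+z)=f(x)+\nabla f(x)^Tz+\tfrac12z^TG_f(x)z+o(|z|^2).\tag{2}$$

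We call a matrix field $A$ *realizable* if $A=G_f$ almost everywhere for some convex $f:\mathbb R^N\to\mathbb R$. What distinguishes a realizable field from an arbitrary substitute?

A realizable field is positive semidefinite and locally integrable, and for $N=1$ nothing more is needed. For $N\ge2$ the Hessian $A$ of a $C^2$ function also satisfies $\partial_kA_{ij}=\partial_jA_{ik}$ in the sense of distributions. Equivalently, $\int A:W\,dx=0$ for every smooth, compactly supported, symmetric $W$ with

$$\sum_{i,j}\partial_i\partial_jW_{ij}=0,\tag{3}$$

where $A:W=\operatorname{tr}(AW)$. To describe what remains of this condition without smoothness, let $\mathcal W(B)$ be the set of such $W$ that are supported in the open ball $B$ and satisfy $W\succeq-I$ everywhere. Put

$$\Lambda_A(B)=\sup\Big\{\int A:W\,dx\ \Big|\ W\in\mathcal W(B)\Big\}.\tag{4}$$

Our main result, Theorem 3.3, says that a locally integrable field $A\succeq0$ is realizable if and only if

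(A) $\Lambda_A(B)<\infty$ for every ball $B$, and

(B) $\Lambda_A(B(x,r))=o(r^N)$ as $r\downarrow0$, for almost every $x$.

The construction is suggested by (1). Suppose that $f$ is smooth and convex and that $0\preceq\varrho_jG_j\prec\nabla^2f(y_j)$. Raise $f_j^\#$ slightly and take its maximum with $f$ near $y_j$. The result is convex, its Hessian is $\varrho_jG_j$ on a small, nearly ellipsoidal set, and the surplus curvature has moved into a kink. Condition (B) is what allows this step to be carried out for a field that is only measurable.

Without convexity, the prescription of derivatives is well understood. Alberti (1991) showed that every integrable vector field is the absolutely continuous part of the gradient of a BV function. Fonseca et al. (2005), in the work closest to ours, showed that every integrable symmetric matrix field is the absolutely continuous part of the Hessian of a function whose gradient is in BV. Arroyo-Rabasa (2022) treated general operators of first and second order, and Hajłasz and Mirra (2013) prescribed measurable derivatives of any order almost everywhere. None of these results involves a compatibility condition. Theorem 4.6 shows that the corresponding statement is false for convex functions, and even for their differences.

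For convex surfaces, Zamfirescu (1980) proved that the curvature typically vanishes almost everywhere. This corresponds to the case $A=0$ of Theorem 3.3, and we adopt the use of Baire category. Azagra and Hajłasz (2021) studied a different Lusin problem, in which the convex function is given and is to be smoothed. In optimization, Lewis and Wylie (2019) and Gebken and Ulbrich (2026) obtained fast local convergence from models like (1), taking the matrices from the smooth functions of a max-representation. We know of no earlier description of the fields $G_f$ themselves.

Section 2 interprets $\Lambda_A$ by duality, and Section 3 contains the characterization. In Section 4 we deduce explicit sufficient conditions and give counterexamples. Section 5 presents three examples, one of which concerns the damping in (1).

A *field* is a measurable map from $\mathbb R^N$ to the symmetric $N\times N$ matrices. We write $\|\cdot\|$ for the spectral norm, $|E|$ for the Lebesgue measure of a set $E$, and $1_E$ for its indicator function.

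## 2. Derivation of the criterion

We use three standard facts about convex functions on an open convex set $\Omega$.

(F1) A distribution $u$ is a convex function if and only if its distributional Hessian $D^2u$ is a positive semidefinite matrix-valued Radon measure (Dudley, 1977). In that case $D^2u=G_u\,dx+D_s^2u$, where $D_s^2u\succeq0$ is singular (Evans and Gariepy, 1992, Sections 6.3 and 6.4).

(F2) If two convex functions agree on a measurable set, their Hessians agree almost everywhere on it. This follows by comparing the expansions (2) at points of density.

(F3) Convex functions that converge in $L^1(\Omega)$ to a finite convex function converge locally uniformly. This follows from Rockafellar (1970, Theorem 10.8), applied to almost everywhere convergent subsequences.

In Sections 2 and 3, $A\succeq0$ is a locally integrable field. We define

$$\mathcal K_A(\Omega)=\{u:\Omega\to\mathbb R\text{ convex}\mid G_u\succeq A\text{ a.e.}\},\qquad\mathcal K_A=\mathcal K_A(\mathbb R^N).$$

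By (F1), the inequality is equivalent to $D^2u\succeq A\,dx$. Hence $\mathcal K_A$ is closed under locally uniform convergence, and it is completely metrizable in that topology. By (F2), $\mathcal K_A(\Omega)$ contains the maximum of any two of its elements.

The *excess* of $u\in\mathcal K_A(\Omega)$ is the nonnegative measure

$$\sigma_u=\Delta u-\operatorname{tr}A\,dx=\operatorname{tr}(G_u-A)\,dx+\operatorname{tr}D_s^2u.\tag{5}$$

For compact $C$, the map $u\mapsto\sigma_u(C)$ is upper semicontinuous on $\mathcal K_A$. Indeed, it is the infimum of the continuous maps $u\mapsto\int(u\Delta\chi-\chi\operatorname{tr}A)\,dx$ over $\chi\in C_c^\infty$ with $\chi\ge1_C$.

If $W\in\mathcal W(B)$, then (3) shows that $W$ annihilates the Hessian of every distribution on $B$. Taking quadratic functions, and writing $W=(W+I)-I$, we obtain

$$\int W\,dx=0,\qquad|M:W|\le\|M\|(\operatorname{tr}W+2N)\quad\text{for symmetric }M.\tag{6}$$

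**Lemma 2.1.** *For every open ball $B$,*

$$\Lambda_A(B)=\inf\{\sigma_u(B)\mid u\in\mathcal K_A(B)\},$$

*and the infimum is attained when it is finite.*

**Proof.** Let $u\in\mathcal K_A(B)$ and $W\in\mathcal W(B)$, and put $\mu=D^2u-A\,dx\succeq0$. Since $W$ annihilates $D^2u$ and $-W\preceq I$,

$$\int A:W\,dx=-\int W:d\mu\le\operatorname{tr}\mu(B)=\sigma_u(B).$$

Conversely, suppose that $c=\Lambda_A(B)<\infty$. On the continuous fields with compact support in $B$, define the nonnegative sublinear functional

$$p(W)=c\sup_x\lambda_{\max}(-W(x)).$$

Let $V$ be the subspace of smooth fields satisfying (3). By (4) and scaling, $\int A:W\,dx\le p(W)$ on $V$. By the theorems of Hahn–Banach and Riesz, there is a finite symmetric matrix-valued measure $\mu$ on $B$ such that

$$-\int W:d\mu\le p(W)\ \text{ for all }W,\qquad-\int W:d\mu=\int A:W\,dx\ \text{ for }W\in V.$$

Taking $W\succeq0$ gives $\mu\succeq0$. Taking $W=-\chi I$ with $0\le\chi\le1$ gives $\operatorname{tr}\mu(B)\le c$.

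The measure $T=A\,dx+\mu$ annihilates $V$. For $\varphi\in C_c^\infty(B)$, the symmetric part of $\partial_k\varphi\,e_ie_j^T-\partial_j\varphi\,e_ie_k^T$ belongs to $V$. Therefore $\partial_kT_{ij}=\partial_jT_{ik}$. By the Poincaré lemma for distributions, $T_{ij}=\partial_jb_i$ for some distributions $b_i$. Since $T$ is symmetric, the same lemma gives $b=\nabla u$. Thus $D^2u=T\succeq A\,dx$. By (F1), $u\in\mathcal K_A(B)$, and $\sigma_u(B)\le c$. □

**Lemma 2.2.** (i) *Let $\Omega\supset B(x,r')$ be open and convex with $\mathcal K_A(\Omega)\ne\emptyset$, and let $0<r<r'$. Then every $u\in\mathcal K_A(B(x,r'))$ agrees on $B(x,r)$ with an element of $\mathcal K_A(\Omega)$.*

(ii) *Condition* (A) *holds if and only if $\mathcal K_A\ne\emptyset$.*

**Proof.** (i) Choose $v\in\mathcal K_A(\Omega)$ and $r<r_1<r_2<r'$. For large $\kappa>0$, the function

$$\tilde v(y)=v(y)+\kappa(|y-x|^2-r_1^2)$$

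is smaller than $u$ on $\bar B(x,r)$ and larger than $u$ on $\partial B(x,r_2)$. Take $\max[u,\tilde v]$ in $B(x,r_2)$ and $\tilde v$ elsewhere. This function is locally convex, hence convex, and it belongs to $\mathcal K_A(\Omega)$ by (F2).

(ii) If $\mathcal K_A\ne\emptyset$, then (A) follows from Lemma 2.1. If (A) holds, that lemma gives $\mathcal K_A(B(0,n))\ne\emptyset$ for all $n$. By (i) we can choose successively $u_n\in\mathcal K_A(B(0,n+1))$ with $u_{n+1}=u_n$ on $B(0,n)$. Their limit belongs to $\mathcal K_A$. □

## 3. Construction of the function

In this section we show that, under (B), the excess can be moved onto a set of measure zero. We begin with the local step described in the introduction.

**Lemma 3.1.** *Let $v\in\mathcal K_A$. Let $x$ be a Lebesgue point of $A$ at which $v$ has the expansion* (2), *the matrix $Q=G_v(x)-A(x)$ is positive definite, and $\Lambda_A(B(x,r))=o(r^N)$. Put*

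$$E_t=\{y\mid\tfrac12(y-x)^TQ(y-x)\le t^2\},$$

*and let $\theta\in(0,1)$ and $\varepsilon>0$. Then for all sufficiently small $t>0$ there exist an open ball $B\supset E_t$ and a function $\phi\in\mathcal K_A(B)$ satisfying*

$$\phi>v\text{ on }E_{\theta t},\qquad\phi<v\text{ on }\partial E_t,\qquad\phi\le v+\varepsilon\text{ on }E_t,\qquad\sigma_\phi(E_t)\le\varepsilon|E_t|.\tag{7}$$

**Proof.** Consider the quadratic of (1) with the substitute $A(x)$,

$$q(y)=v(x)+\nabla v(x)^T(y-x)+\tfrac12(y-x)^TA(x)(y-x).$$

For small $r$, Lemma 2.1 gives $u_r\in\mathcal K_A(B(x,r))$ with $\sigma_{u_r}(B(x,r))=o(r^N)$. We have

$$D^2(u_r-q)=(D^2u_r-A\,dx)+(A-A(x))\,dx.$$

The first term is positive semidefinite with trace $\sigma_{u_r}$, and $x$ is a Lebesgue point of $A$. Hence both terms have total variation $o(r^N)$ on $B(x,r)$.

It follows that the Hessian of $w_r(z)=r^{-2}(u_r-q)(x+rz)$ tends to zero in total variation on $B(0,1)$. Apply the Poincaré inequality twice on $B(0,\frac34)$. After adding a suitable affine function to $u_r$, we obtain $w_r\to0$ in $L^1(B(0,\frac34))$. The functions $w_r(z)+\frac12z^TA(x)z$ are convex, so (F3) gives

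$$\sup_{B(x,r/2)}|u_r-q|=o(r^2).$$

Take $r=\kappa t$, where the constant $\kappa$ is so large that $E_t\subset B(x,r/2)$, and put $\phi=u_r+\theta t^2$. By (2), uniformly for $y\in E_t$,

$$\phi(y)-v(y)=\theta t^2-\tfrac12(y-x)^TQ(y-x)+o(t^2).$$

Since $\theta^2<\theta<1$, the first three assertions of (7) hold for small $t$. The fourth holds because $|E_t|$ is a fixed multiple of $r^N$. □

**Lemma 3.2.** *Suppose that* (B) *holds. Let $\mathcal U_n$ be the set of $f\in\mathcal K_A$ for which some compact set $C\subset B(0,n)$ satisfies*

$$|B(0,n)\setminus C|<2^{-n},\qquad\sigma_f(C)<2^{-n}.\tag{8}$$

*Then $\mathcal U_n$ is open and dense in $\mathcal K_A$.*

**Proof.** Openness follows from the upper semicontinuity of $f\mapsto\sigma_f(C)$.

To prove density, let $v\in\mathcal K_A$. After adding a small multiple of $|x|^2$, we may assume that $G_v-A\succ0$ almost everywhere. Fix $\theta\in(0,1)$ and $\varepsilon>0$. Lemma 3.1 applies at almost every $x\in B(0,n)$. It provides arbitrarily small closed ellipsoids centred at $x$, whose shape depends only on $x$.

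Vitali's covering theorem holds for closed sets that shrink regularly to each point, with a regularity constant that may depend on the point (Saks, 1937, Chapter IV, §3). Hence there are finitely many disjoint ellipsoids $E^1,\dots,E^m\subset B(0,n)$ of this family with $\sum_j|E^j|>\theta|B(0,n)|$. Let $\phi_j$ be the corresponding functions, and define

$$f=\max[v,\phi_j]\ \text{ on }E^j,\quad j=1,\dots,m,\qquad f=v\ \text{ elsewhere}.$$

By (7), $f=v$ near every $\partial E^j$. Thus $f$ is locally convex, $f\in\mathcal K_A$, and $0\le f-v\le\varepsilon$.

Let $C$ be the union of the ellipsoids obtained by shrinking each $E^j$ about its centre by the factor $\theta$. Near the $j$th of them we have $f=\phi_j$. Therefore

$$|C|>\theta^{N+1}|B(0,n)|,\qquad\sigma_f(C)\le\varepsilon|B(0,n)|.$$

For $\theta$ close to $1$ and all small $\varepsilon$, this gives (8). □

**Theorem 3.3.** *For a locally integrable field $A\succeq0$ on $\mathbb R^N$, the following statements are equivalent.*

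(i) *$A$ is realizable.*

(ii) *Conditions* (A) *and* (B) *hold.*

(iii) *$\mathcal K_A$ is nonempty, and $G_f=A$ almost everywhere for all $f$ in a dense $G_\delta$ subset of $\mathcal K_A$.*

**Proof.** Suppose that $A=G_f$ almost everywhere. Lemma 2.1 and (5) give

$$\Lambda_A(B)\le\operatorname{tr}D_s^2f(B).\tag{9}$$

A singular Radon measure is finite on balls and has density zero almost everywhere. This proves (ii).

Suppose that (ii) holds. Then $\mathcal K_A\ne\emptyset$ by Lemma 2.2. By Lemma 3.2 and Baire's theorem, $\bigcap_n\mathcal U_n$ is a dense $G_\delta$ set. Let $f$ belong to it, and let $C_n$ be the sets in (8). The Borel–Cantelli lemma gives $1_{C_n}\to1$ almost everywhere. By Fatou's lemma and (5),

$$\int\operatorname{tr}(G_f-A)\,dx\le\liminf_{n\to\infty}\sigma_f(C_n)=0.$$

Since $G_f-A\succeq0$, we obtain $G_f=A$ almost everywhere. This proves (iii), which clearly implies (i). □

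The quantity $\Lambda_A$ also measures exactly how much curvature must be invisible to the pointwise Hessian.

**Corollary 3.4.** *Let $A$ be realizable and let $x\in\mathbb R^N$. For all but countably many $r>0$,*

$$\Lambda_A(B(x,r))=\inf\{\operatorname{tr}D_s^2f(B(x,r))\mid f:\mathbb R^N\to\mathbb R\text{ convex},\ G_f=A\text{ a.e.}\}.$$

*The equality holds at every point of continuity of $r\mapsto\Lambda_A(B(x,r))$.*

**Proof.** One inequality is (9). For the other, let $r'>r$ and take a minimizer $u$ from Lemma 2.1 on $B(x,r')$. By Lemma 2.2, some $w\in\mathcal K_A$ agrees with $u$ near $\bar B(x,r)$. By Theorem 3.3, $w$ is a limit of convex functions $f_n$ with $G_{f_n}=A$ almost everywhere. Then $\sigma_{f_n}=\operatorname{tr}D_s^2f_n$, and

$$\limsup_{n\to\infty}\sigma_{f_n}(\bar B(x,r))\le\sigma_w(\bar B(x,r))\le\Lambda_A(B(x,r')).$$

Now let $r'\downarrow r$. The function $r\mapsto\Lambda_A(B(x,r))$ is monotone, so it has at most countably many discontinuities. □

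For locally bounded fields, (A) and (B) reduce to a single one-sided form of the classical condition $\int A:W\,dx=0$.

**Theorem 3.5.** *A locally bounded field $A\succeq0$ is realizable if and only if*

$$\limsup_{n\to\infty}\int A:W_n\,dx\le0\tag{10}$$

*for every ball $B$ and every sequence $W_n\in\mathcal W(B)$ that tends to zero in the sense of distributions.*

**Proof.** (i) Suppose that $A$ is not realizable. Condition (A) holds by (6), so (B) fails. Hence there are a ball $B$, a number $\varepsilon>0$ and a subset of $B$ of outer measure $a>0$ on which

$$\limsup_{r\downarrow0}\Lambda_A(B(x,r))/|B(x,r)|>\varepsilon.$$

For each $n$, Vitali's theorem gives finitely many disjoint balls $B_j\subset B$, with radii below $1/n$ and total measure above $a/2$, and fields $W^j\in\mathcal W(B_j)$ with $\int A:W^j\,dx>\varepsilon|B_j|$. Their sum $W_n$ belongs to $\mathcal W(B)$, and $\int A:W_n\,dx>\varepsilon a/2$.

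For a smooth field $M$, (6) bounds $|\int M:W_n\,dx|$ by $2N|B|$ times the largest oscillation of $M$ on a ball $B_j$. Thus $W_n\to0$ in distributions, and (10) fails.

(ii) Suppose that $A=G_f$ almost everywhere, and let $W_n$ be as in the statement. The nonnegative measures $(\operatorname{tr}W_n+2N)\,dx$ converge to $2N\,dx$ against continuous compactly supported functions. Pass to a subsequence along which the upper limit in (10) is attained. By (6) and the boundedness of $A$ on $B$, we may also assume that the measures $A:W_n\,dx$ converge weakly* to $h\,dx$, where $h$ is bounded and vanishes outside $\bar B$. It suffices to show that $h\le0$ almost everywhere.

Let $x$ be a Lebesgue point of $h$ at which (2) holds with $G_f(x)=A(x)$ and at which $\operatorname{tr}D_s^2f$ has density zero. Let $u$ be $f$ minus its Taylor polynomial in (2). Then $u=o(r^2)$ on $B(x,2r)$. For a unit vector $e$, a number $t>0$ and a point $y$ of differentiability, the convexity of $f$ gives

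$$\nabla u(y)^Te\le\frac{u(y+te)-u(y)}t+\frac t2\|A(x)\|.$$

Taking $t=\eta r$ with arbitrarily small fixed $\eta>0$, we see that $\nabla u=o(r)$ uniformly on $B(x,r)$.

Fix a nonzero $\chi_0\in C_c^\infty(B(0,1))$ with $0\le\chi_0\le1$, and put $\chi(y)=\chi_0((y-x)/r)$. The product rule yields

$$D^2(\chi u)=\chi(A-A(x))\,dy+\chi D_s^2f+R\,dy,$$

where $R$ is supported in $B(x,r)$ and $\|R\|_{L^\infty}\to0$ as $r\downarrow0$. The field $W_n$ annihilates the left-hand side, and $-W_n\preceq I$. Hence

$$\int\chi A:W_n\,dy\le\int\chi A(x):W_n\,dy+\operatorname{tr}D_s^2f(B(x,r))+\|R\|_{L^\infty}\int_{B(x,r)}(\operatorname{tr}W_n+2N)\,dy.$$

Letting $n\to\infty$, we obtain $\int\chi h\,dy\le o(r^N)$. Therefore $h(x)\le0$. □

If the $W_n$ are also uniformly bounded above, they tend to zero weakly* in $L^\infty$, and (10) is automatic. Thus only sequences that concentrate can obstruct realizability.

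## 4. Continuous and Sobolev fields

From now on $N\ge2$. We first show that elements of $\mathcal W(B)$ cannot concentrate on sets of dimension less than one. This is a version of the density bound for stationary varifolds (Allard, 1972). The letter $C$ denotes constants depending only on $N$ and $p$.

**Lemma 4.1.** *Let $B=B(0,1)$, $W\in\mathcal W(B)$ and $m=1_B\operatorname{tr}(I+W)\,dx$. Then $m\ge0$, $m(\mathbb R^N)=N|B|$, and $m(B(y,\rho))\le C\rho$ for all $y$ and all $\rho>0$.*

**Proof.** The first two assertions follow from $W\succeq-I$ and (6). The function $\psi(x)=(\rho^2+|x-y|^2)^{1/2}$ satisfies $|\nabla\psi|\le1$ and $\nabla^2\psi\succeq\rho^2\psi^{-3}I$. In particular, $\nabla^2\psi\succeq(3\rho)^{-1}I$ on $B(y,\rho)$. By (3) and the divergence theorem,

$$\frac{m(B(y,\rho))}{3\rho}\le\int_B\nabla^2\psi:(I+W)\,dx=\int_B\Delta\psi\,dx\le N|B|.\qquad\square$$

**Lemma 4.2.** *If $A\in W^{1,p}_{\rm loc}$ with $N-1<p<\infty$, then*

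$$\Lambda_A(B(x,r))\le Cr^{N+1}\Big(r^{-N}\int_{B(x,r)}|\nabla A|^p\,dy\Big)^{1/p}.\tag{11}$$

*If $N=2$ and $A\in BV_{\rm loc}$, then*

$$\Lambda_A(B(x,r))\le Cr\,|DA|(B(x,r)).\tag{12}$$

**Proof.** By scaling, it suffices to consider $B=B(0,1)$. Let $A_B$ be the mean of $A$ over $B$, and let $W$ and $m$ be as in Lemma 4.1. By (6),

$$\int A:W\,dx=\int_B(A-A_B):(I+W)\,dx\le\int\|A-A_B\|\,dm.\tag{13}$$

In the Sobolev case, for almost every $x\in B$ we have

$$\|A(x)-A_B\|\le C\int_B|\nabla A(y)|\,|x-y|^{1-N}\,dy$$

(Gilbarg and Trudinger, 1983, Lemma 7.16). Put $h_\rho(y)=m(B(y,\rho))$. Then $\|h_\rho\|_{L^1}\le C\rho^N$ and $\|h_\rho\|_{L^\infty}\le C\rho$. Hence, for the conjugate exponent $p'$,

$$\|h_\rho\|_{L^{p'}}\le C\rho^{N-(N-1)/p}.$$

Split the kernel at the radii $\rho_k=2^{1-k}$, $k\ge0$. By Fubini's theorem and Hölder's inequality,

$$\int\|A-A_B\|\,dm\le C\sum_k\rho_k^{1-N}\int_B|\nabla A|\,h_{\rho_k}\,dy\le C\|\nabla A\|_{L^p(B)}\sum_k\rho_k^{1-(N-1)/p}.$$

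The series converges because $p>N-1$. This proves (11).

For (12) we use the inequality of Meyers and Ziemer (1977): if $m(B(y,\rho))\le K\rho^{N-1}$ for all balls, then $\int|a|\,dm\le CK|Da|(\mathbb R^N)$ for $a\in BV(\mathbb R^N)$. Our $m$ has a bounded density, so the choice of representative of $a$ is immaterial. For $N=2$ the hypothesis is Lemma 4.1. Apply the inequality to the entries of $1_B(A-A_B)$. Their total variations are at most $C|DA|(B)$ by the trace and Poincaré inequalities. Together with (13), this proves (12). □

We call $A$ *upper semicontinuous at $x$* if, for every $\varepsilon>0$, $A(y)\preceq A(x)+\varepsilon I$ for all $y$ near $x$.

**Theorem 4.3.** *A field $A\succeq0$ is realizable in each of the following cases.*

(i) *$A$ is locally bounded and is upper semicontinuous at almost every point.*

(ii) *$A\in W^{1,p}_{\rm loc}$ for some $p>N-1$.*

(iii) *$N=2$ and $A\in BV_{\rm loc}$.*

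*Moreover, every measurable field $A\succeq0$ agrees with a realizable field outside a set of arbitrarily small measure.*

**Proof.** In case (i), condition (A) follows from (6). Let $x$ be a Lebesgue point at which $A$ is upper semicontinuous. For small $r$, the quadratic $u(y)=\frac12y^T(A(x)+\varepsilon I)y$ belongs to $\mathcal K_A(B(x,r))$, and

$$\sigma_u(B(x,r))=(N\varepsilon+o(1))|B(x,r)|.$$

Since $\varepsilon$ is arbitrary, Lemma 2.1 gives (B).

In cases (ii) and (iii), Lemma 4.2 gives (A). It also gives $\Lambda_A(B(x,r))=O(r^{N+1})$ for almost every $x$, by the differentiation theorem for measures. Thus Theorem 3.3 applies in all three cases.

For the last assertion, Lusin's theorem provides a closed set $F$, with complement of arbitrarily small measure, on which the restriction of $A$ is continuous. The field $1_FA$ satisfies (i). □

In particular, every continuous positive semidefinite substitute is the exact Hessian of some convex function. We can also say when this function can be taken close to a given objective.

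**Corollary 4.4.** *Let $v:\mathbb R^N\to\mathbb R$ be convex and let $A\succeq0$ be continuous. There exist convex $C^1$ functions $f_n\to v$, locally uniformly, with $G_{f_n}=A$ almost everywhere, if and only if $A\preceq G_v$ almost everywhere. In that case, for almost every $y$,*

$$(f_n(y),\nabla f_n(y),G_{f_n}(y))\to(v(y),\nabla v(y),A(y)).$$

**Proof.** The condition is necessary because $\mathcal K_A$ is closed. For sufficiency, in view of Theorems 3.3 and 4.3, it is enough to show that the $C^1$ functions form a dense $G_\delta$ subset of $\mathcal K_A$. We follow the category argument of Klee (1959).

Let $\mathcal V_n$ consist of those $f\in\mathcal K_A$ with $\operatorname{diam}\partial f(x)<1/n$ for all $|x|\le n$. This set is open, because subgradients remain locally bounded and pass to the limit under locally uniform convergence.

To see that it is dense, let $w\in\mathcal K_A$, $R>n$ and $\eta>0$, and let $w_\delta$ be a mollification of $w$. Since $A$ is continuous, $w_\delta+\eta|x|^2\in\mathcal K_A(B(0,R+1))$ for small $\delta$. By Lemma 2.2, this function agrees on $B(0,R)$ with an element of $\mathcal K_A$, which then lies in $\mathcal V_n$. Taking $R$ large, and then $\eta$ and $\delta$ small, proves density.

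The intersection of the $\mathcal V_n$ is the set of $C^1$ functions in $\mathcal K_A$. Finally, $\nabla f_n\to\nabla v$ wherever $v$ is differentiable (Rockafellar, 1970, Theorem 24.5). □

We turn to fields that are not realizable. By a *rational segment* we mean a segment with distinct endpoints in $\mathbb Q^N$. Call a measurable set $E$ *thick* if, for every rational segment $L$, there are right circular cylinders $T_n$ with axis $L$ and radii tending to zero such that $|T_n\setminus E|/|T_n|\to0$. A thick set can have arbitrarily small measure.

**Lemma 4.5.** *Let $E$ be thick, let $f$ be convex on an open convex set $\Omega$, and let $c\ge0$. If $G_f\succeq cI$ almost everywhere on $E\cap\Omega$, then $G_f\succeq cI$ almost everywhere on $\Omega$.*

**Proof.** Let $L=[x-z,x+z]\subset\Omega$ be a rational segment. Write $T_n=L+D_n$, where $D_n$ is a ball in $z^\perp$, and let $\langle\cdot\rangle_n$ denote the mean over $w\in D_n$. For large $n$,

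$$\big\langle f(x+w+z)-2f(x+w)+f(x+w-z)\big\rangle_n\ge\Big\langle\int_{-1}^1(1-|t|)\,z^TG_f(x+w+tz)z\,dt\Big\rangle_n.$$

For smooth $f$ this is an equality. The general case follows by mollification, using $D^2f\succeq G_f\,dx$ and the local integrability of $G_f$.

The right-hand side is at least $c|z|^2(1-2|T_n\setminus E|/|T_n|)$. In the limit we obtain

$$f(x+z)-2f(x)+f(x-z)\ge c|z|^2.$$

By continuity this holds for all segments in $\Omega$. Hence $f-\frac c2|\cdot|^2$ is convex. □

**Theorem 4.6.** *Let $\varepsilon>0$.*

(i) *For $N\ge3$ there is a function $a\in W^{1,N-1}(\mathbb R^N)$ with $0\le a\le1$ such that $(1+\varepsilon a)I$ is not realizable.*

(ii) *For $N\ge2$ there is a measurable set $E$ such that on no ball do there exist convex functions $u,v$ with $G_u-G_v=(1+\varepsilon1_E)I$ almost everywhere.*

**Proof.** (i) Enumerate the rational segments as $L_n$, and let $d_n$ be the distance to $L_n$. For $\delta\in(0,1)$ put

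$$a_n=\min\Big[1,\max\Big[0,\frac{\log(d_n/\delta)}{\log\delta}\Big]\Big].$$

This function equals $1$ where $d_n\le\delta^2$ and vanishes where $d_n\ge\delta$. With a constant $c_n$ depending on $L_n$ and $N$,

$$\int|\nabla a_n|^{N-1}\,dx\le c_n|\log\delta|^{1-N}\int_{\delta^2}^{\delta}\frac{dt}t=c_n|\log\delta|^{2-N}.$$

Since $N\ge3$, we can choose $\delta=\delta_n$ so that $\|a_n\|_{W^{1,N-1}}\le2^{-n}$. Then $a=\min[1,\sum_na_n]$ belongs to $W^{1,N-1}(\mathbb R^N)$, and $\{a=1\}$ is thick. If $(1+\varepsilon a)I$ were realizable, Lemma 4.5 would give $a=1$ almost everywhere. This contradicts $a\in L^{N-1}$.

(ii) Let $(L_n,b_n)$ be a sequence in which every pair consisting of a rational segment and an element of $\{0,1\}$ occurs infinitely often. Choose cylinders $T_n$ with axis $L_n$ and radius at most $1/n$ such that $|T_{n+1}|\le|T_n|/(2n)$. The sets

$$T_n'=T_n\setminus\bigcup_{k>n}T_k$$

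are disjoint, and $|T_n\setminus T_n'|\le|T_n|/n$. Let $E$ be the union of those $T_n'$ with $b_n=1$. Both $E$ and its complement are thick.

Suppose that $u$ and $v$ exist on some ball. After adding $\frac12|x|^2$ to $v$, we have $G_u=G_v+\varepsilon1_EI$. Assume that $G_v\succeq cI$ almost everywhere, as is the case for $c=0$. Then $G_u\succeq(c+\varepsilon)I$ almost everywhere on $E$, hence almost everywhere on the ball by Lemma 4.5. Consequently $G_v\succeq(c+\varepsilon)I$ almost everywhere outside $E$, and hence again almost everywhere on the ball. By induction, $G_v\succeq k\varepsilon I$ almost everywhere for all $k$, which is impossible. □

## 5. Examples

We shall use the following inequality. If $f$ is convex near a closed ball $\bar B$ and $G_f\succeq cI$ almost everywhere near $\partial B$, then

$$\Delta f(\bar B)\ge Nc|B|.\tag{14}$$

Indeed, let $r$ be the radius and $\nu$ the outer normal. For smooth $f$, the spherical Laplacian integrates to zero, so

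$$\int_{\partial B}(\Delta f-\nu^T\nabla^2f\,\nu)\,dS=\frac{N-1}r\int_{\partial B}\nabla f^T\nu\,dS=\frac{N-1}r\int_B\Delta f\,dx.$$

The integrand on the left is at least $(N-1)c$, which gives (14). The general case follows by mollification.

**Example 5.1 (hidden curvature).** Let $A(x)=|x|^kI$ with $k\ge1$, and let $B=B(0,r)$. Applying (14) to smaller concentric balls, we obtain $\Delta u(B)\ge Nr^k|B|$ for every $u\in\mathcal K_A(B)$. Equality holds for $u=|x|^{k+2}/(k+2)$, which belongs to $\mathcal K_A$. By Lemma 2.1,

$$\Lambda_A(B)=Nr^k|B|-\int_B\operatorname{tr}A\,dx=\frac kN\int_B\operatorname{tr}A\,dx.$$

By Corollary 4.4, there are convex $C^1$ functions with Hessian $|x|^kI$ almost everywhere. For each of them, at least the fraction $k/(N+k)$ of $\Delta f(B)$ is carried by a set of measure zero. By Corollary 3.4, this fraction is best possible among convex functions with that Hessian.

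**Example 5.2 (damping).** Let $v:\mathbb R^N\to\mathbb R$ be convex, let $\varrho:\mathbb R^N\to[0,1]$ be continuous, and put $A=\varrho G_v$. Then $v\in\mathcal K_A$. For small $r$, the function $(\varrho(x)+\varepsilon)v$ belongs to $\mathcal K_A(B(x,r))$, and its excess on this ball is at most

$$2\varepsilon\int_{B(x,r)}\operatorname{tr}G_v\,dy+(1+\varepsilon)\operatorname{tr}D_s^2v(B(x,r)).$$

Thus (A) and (B) hold. By Theorem 3.3, the damped field is the exact Hessian of convex functions arbitrarily close to $v$ on compact sets.

The rule $\varrho=\min[1,C_G/\|G\|]$ of Lukšan and Vlček can, in contrast, destroy realizability. Let $V\subset\mathbb R$ be open, dense and of finite measure. Put $v(x)=\frac12x_1^2+h(x_2)$, where $h\in C^{1,1}$ and $h''=2-1_V$ almost everywhere. For $C_G=1$, the damped Hessian equals $I$ on $\mathbb R\times V$ and $\operatorname{diag}(\frac12,1)$ almost everywhere else.

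If this field were $G_f$ for a convex $f$, then $f-\frac12x_1^2$ would be convex on a dense set of horizontal lines, hence on all of them. This would force $(G_f)_{11}\ge1$ almost everywhere, a contradiction.

**Example 5.3 (segments do not suffice).** The preceding counterexamples are detected by averages along segments. Condition (B) cannot be replaced by such a test.

Let $N=2$, and enumerate the circles with rational centres and rational radii at most $1$. Surround the $n$th circle by an open annulus $U_n$ so thin that every line meets it in length at most $4^{-n}$. Put $U=\bigcup_nU_n$ and $A=1_UI$. Then $|U|<\infty$, and for almost every $x$,

$$\sup_{\text{lines }L}\frac1r\int_{L\cap B(x,r)}\|A-A(x)\|\,ds\to0\quad\text{as }r\downarrow0.\tag{15}$$

This is clear for $x\in U$. Almost every other $x$ lies in no $\bar U_n$ and, by the Borel–Cantelli lemma, satisfies $\operatorname{dist}(x,U_n)\ge2^{-n}$ for all large $n$. For small $r$, the ball $B(x,r)$ then meets only annuli with $2^{-n}<r$. Hence the integral in (15) is $O(r^2)$.

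Nevertheless, $A$ is not realizable. If $A=G_f$, then (14) gives $\Delta f(\bar B)\ge2|B|$ for the discs bounded by our circles. By approximation from inside, $\Delta f(B)\ge2|B|$ for all small open discs. Therefore $\operatorname{tr}G_f\ge2$ almost everywhere, whereas $A=0$ outside $U$.
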